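\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Condition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Vh}{\widehat V}
\newcommand{\ty}{\tilde y}

\title{Distribution-Free Residual Scatter in High-Dimensional Multivariate
Regressions without Moment or Leverage Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multivariate regression with $n$ observations, $p$ responses,
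elliptical errors, and a linear restriction that leaves $m$ residual degrees of
freedom, where $p/m$ has a positive limit. Karamikabir and Arashi (2026) obtain
the Gaussian Marchenko--Pastur limit for Tyler's estimator of the restricted
residuals under vanishing leverages, two moment conditions on the radii, and
$p<m$. We determine when a distribution-free limit of this kind is attainable.
For Tyler's estimator, normalized by a trimmed trace, the moment conditions can
be dropped and the leverage condition can be weakened to $m/n\to1$, which cannot
be dispensed with. A residual scatter reweighted by restricted likelihood goes
much further. It has the Gaussian limit for every design, arbitrary radii and
every aspect ratio, provided only that $\log n=o(m)$. This threshold is exact:
beyond it there are designs for which no estimator has the property. When $n/m$
is bounded, every stationary point of the restricted likelihood yields an
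estimator within Frobenius distance $O(\sqrt{\log n})$ of a normalized Wishart
matrix with $m$ degrees of freedom. Nonlinear shrinkage of these estimators has
the same limiting loss as with $m$ Gaussian observations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let the $n\times p$ response matrix $Y$ follow the regression
\begin{equation}\label{eq:model}
Y=XB+E,\qquad \mathbf RB=0,
\end{equation}
with a known $n\times d$ design $X$ and a known restriction $\mathbf R$ of rank
$q\le d$. Each column of the mean has $d_0=d-q$ free parameters, which leaves
$m=n-d_0$ residual degrees of freedom. The rows of $E$ are elliptical,
\begin{equation}\label{eq:elliptical}
e_i=R_i\,\Sigma^{1/2}u_i,\qquad i=1,\dots,n,
\end{equation}
with directions $u_i$ uniform on the unit sphere of $\R^p$ and radii $R_i>0$.
The target is the shape matrix $\Sigma$, normalized by $\tr\Sigma=p$, in the
regime $p/m\to\ty$.

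For Gaussian errors the residual covariance is a normalized Wishart matrix with
$m$ degrees of freedom, whatever the design. Its spectrum converges to the
generalized Marchenko--Pastur law $F_{\ty,H}$, where $H$ is the limiting
spectrum of $\Sigma$, and nonlinear shrinkage is calibrated to this law. Under
\eqref{eq:elliptical} one wants an estimator with the same limit for all radii.
Without covariates it suffices to normalize each row. With covariates, each
residual mixes errors of different sizes, and normalization no longer cancels
the radii.

Theorem~1 of Karamikabir and Arashi (2026) states that Tyler's estimator of the
restricted least-squares residuals has the limit $F_{\ty,H}$ under three
assumptions: $\ty<1$; the radii are i.i.d.\ with $\E R_i^2$ and $\E R_i^{-2}$
finite; and the largest leverage of the restricted fit tends to zero. The
leverages sum to $d_0$, so the last assumption forces $m/n\to1$. It therefore
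excludes every case in which the effective ratio $p/m$ differs asymptotically
from $p/n$. We ask how much of these assumptions is needed, first for that
estimator and then for any estimator.

\subsection{Related work}

Three bodies of work are relevant.

One concerns robust scatter for independent observations. Zhang, Cheng and
Singer (2016) proved the Marchenko--Pastur law for the estimator of Tyler
(1987), and Romanov, Kur and Nadler (2023) gave concentration bounds for its
weights. Franks and Moitra (2020) and Lau and Ramachandran (2025) study it as a
scaling problem governed by an expansion property, a viewpoint that we borrow
for Theorem~\ref{thm:tyler}. The spatial-sign covariance matrix has the same
limiting law, with known location (Li and Zhou, 2017) or after centring at the
spatial median (Li, Wang, Yao and Zhou, 2022). Elmerraji, Spall and D\'iaz (2026)
compare the two estimators at second order. These results do not treat a mean
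whose dimension grows with $n$.

A second concerns the estimation of one variance per observation. Restricted
likelihood is due to Patterson and Thompson (1971), and Ritchie et al.\ (2006)
used it to obtain observation weights from many responses. The same criterion
appears in sparse Bayesian learning (Wipf and Rao, 2007) and in activity
detection (Fengler et al., 2021; Zarucha, Jung and Caire, 2025). Thus the
criterion we use is not new. The guarantees in those signal-processing papers
concern recovery of the variances or their support, under conditions on the
dictionary. In our setting the variances need not be identifiable.

The third supplies tools. We rely on the expected-projection formula for
determinantal sampling (Derezi\'nski, Khanna and Mahoney, 2020), on a
determinant inequality used by Ball (1989), and on the eigenvector limits of
Ledoit and P\'ech\'e (2011), which underlie the shrinkage of Ledoit and Wolf
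(2020). Our lower bound exploits the confounding of row and column correlation,
a phenomenon discussed by Efron (2009).

\subsection{Contributions}

First, we prove the limit $F_{\ty,H}$ for Tyler's estimator of the
least-squares residuals with arbitrary radii, assuming about the design only
that $d_0=o(n)$ (Theorem~\ref{thm:tyler}). The estimator is normalized by a
trimmed trace. Proposition~\ref{prop:fail} shows that the ordinary trace would
not do, and that the limit can be wrong when $d_0/n$ is an arbitrarily small
constant.

Second, and this is the main result, we remove all three assumptions by
reweighting the fit (Theorem~\ref{thm:main}). The limit holds for every design,
all radii and all $\ty\in(0,\infty)$ as soon as $\log n=o(m)$. We give explicit
error bounds, and for bounded $n/m$ they hold at every stationary point of the
nonconvex criterion.

Third, we show that $\log n=o(m)$ is necessary for any estimator to have this
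property (Theorem~\ref{thm:lower}).

Fourth, we carry the results over to nonlinear shrinkage
(Theorem~\ref{thm:shrink}).

\subsection{Organization and notation}

The estimators are defined in Section~\ref{sec:method}, the results are stated
in Section~\ref{sec:theory}, and Section~\ref{sec:disc} discusses their scope.
All proofs are in the Appendix.

The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and
$\|\cdot\|_*$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing
order, and ESD means empirical spectral distribution. The positive constants
$c,C$ may change between occurrences. They depend only on $\ty$, on the bounds
in Condition~\ref{c:spec} and, where one is assumed, on the bound for $n/m$.
Inequalities are asserted for large $n$. An event holds \emph{with high
probability} (w.h.p.) if its complement has probability $O(n^{-2})$; it then
holds for all large $n$ almost surely. A \emph{Gaussian benchmark} is a matrix
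$S_\star$, defined on an extension of the probability space, such that
$mS_\star$ is Wishart $W_p(m,\Sigma)$.

\section{The restricted model and estimation}\label{sec:method}

Let $P_{\rm r}$ be the orthogonal projection onto the $d_0$-dimensional space
$\mathcal M=\{X\beta:\mathbf R\beta=0\}$. Let the columns of
$K\in\R^{n\times m}$ be an orthonormal basis of $\mathcal M^\perp$. Then
$K^\top Y=K^\top E$, and the restricted residuals $r_1,\dots,r_n$ are the rows
of $(I-P_{\rm r})Y=(I-P_{\rm r})E$.

\subsection{Tyler's estimator with a trimmed trace}

Rows with leverage $(P_{\rm r})_{ii}=1$ have zero residual and are discarded.
The remaining $n'\ge m$ residuals are almost surely nonzero. Tyler's equation is
\begin{equation}\label{eq:tyler}
V=\frac p{n'}\sum_i\frac{r_ir_i^\top}{r_i^\top V^{-1}r_i},\qquad V\succ0 .
\end{equation}
Every positive multiple of a solution is a solution. We fix the scale by
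\begin{equation}\label{eq:trim}
\Vh_{\rm T}=\frac{p\,V}{\sum_{j>j_n}\lambda_j(V)},\qquad
j_n=\Big\lceil\sqrt{n(d_0+\log n)}\Big\rceil .
\end{equation}
Karamikabir and Arashi use $j_n=0$. Their shrinkage estimator is the same under
either choice, because it is rescaled by a median of the
$r_i^\top V^{-1}r_i$.

\subsection{A reweighted residual scatter}

Let $\mathcal C$ be the set of positive definite matrices
$\Omega=K^\top\diag(w)K$ with $w\in[0,\infty)^n$. For $\Omega\in\mathcal C$ put
\begin{equation}\label{eq:reml}
\Vh(\Omega)=\frac1m\,Y^\top K\Omega^{-1}K^\top Y,\qquad
L(\Omega)=\log\det\Omega+\frac mp\tr\Vh(\Omega).
\end{equation}
Up to an additive constant, $L$ is $-2/p$ times the restricted log-likelihood of
the working model $e_i\sim\mathcal N(0,w_iI_p)$. We do not assume that this
model is true. We call $\Omega$ \emph{stationary} if
$\partial L/\partial w_i\ge0$ for all $i$, with equality whenever $w_i>0$. Every
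local minimizer is stationary. The proposed estimator is $\Vh(\widehat\Omega)$,
where $\widehat\Omega$ is a minimizer or a stationary point of $L$.

It has a simple form when all $w_i$ are positive. Let $\tilde r_i$ and
$\tilde h_i$ be the residuals and leverages of the restricted least-squares fit
with weights $1/w_i$. Stationarity reads
$\|\tilde r_i\|^2=pw_i(1-\tilde h_i)$, so that
\[
\Vh(\widehat\Omega)=\frac pm\sum_{i:\,\tilde h_i<1}(1-\tilde h_i)\,
\frac{\tilde r_i\tilde r_i^\top}{\|\tilde r_i\|^2}.
\]
This is a leverage-corrected spatial-sign matrix of weighted residuals.

\subsection{Nonlinear shrinkage}

For a scatter estimate $\Vh$ and $\operatorname{Im}z>0$, let
\[
\widehat g(z)=\frac1p\tr(\Vh-zI)^{-1},\qquad
\widehat\Theta(z)=\frac{1+z\widehat g(z)}{1-(p/m)\{1+z\widehat g(z)\}} .
\]
For a bandwidth $\eta>0$, let $\widehat\varphi_\eta(x)$ be
$\operatorname{Im}\widehat\Theta(x+\mathrm i\eta)/
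\operatorname{Im}\widehat g(x+\mathrm i\eta)$, clipped to $[0,1/\eta]$ and set
to zero where undefined. The matrix $\widehat\varphi_\eta(\Vh)$ applies a
Cauchy-kernel version of the Ledoit--P\'ech\'e formula at the ratio $p/m$.

\section{Asymptotic results}\label{sec:theory}

All results use the following conditions.

\begin{assumption}\label{c:regime}
As $n\to\infty$, $m\to\infty$ and $p/m\to\ty\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{c:design}
The matrices $X$ and $\mathbf R$ are nonrandom with ranks $d$ and $q$, and
$\mathbf RB=0$.
\end{assumption}
\begin{assumption}\label{c:err}
In \eqref{eq:elliptical} the $u_i$ are i.i.d.\ and independent of
$(R_1,\dots,R_n)$. The joint law of the radii on $(0,\infty)^n$ is arbitrary
and may change with $n$.
\end{assumption}
\begin{assumption}\label{c:spec}
We have $\tr\Sigma=p$ and
$\underline\sigma I\preceq\Sigma\preceq\overline\sigma I$ for fixed
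$\underline\sigma,\overline\sigma>0$, and the ESD of $\Sigma$ converges weakly
to $H$.
\end{assumption}

The radii may thus be dependent, unequally distributed or deterministic.

\begin{theorem}\label{thm:tyler}
Assume Conditions~\ref{c:regime}--\ref{c:spec}, $\ty<1$ and $d_0/n\to0$. There
is a Gaussian benchmark such that, w.h.p., every solution of \eqref{eq:tyler}
has a positive multiple of the form
\[
S_\star+\Delta_1+\Delta_2,\qquad
\rank\Delta_1+\|\Delta_2\|_F^2\le C(d_0+\log n).
\]
Almost surely, along any sequence of solutions, the ESD of $\Vh_{\rm T}$
converges weakly to $F_{\ty,H}$. If $\max_i(P_{\rm r})_{ii}<1-p/n$, a solution
almost surely exists and is unique up to scale.
\end{theorem}

The existence condition holds in particular when the leverages vanish. The next
result marks the limits of this estimator.

\begin{proposition}\label{prop:fail}
Assume Conditions~\ref{c:regime}--\ref{c:spec}.
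\begin{enumerate}
\item[(i)] Let $\ty<1$, let $\mathcal M$ be spanned by the constant vector, and
let the radii be i.i.d.\ with $\PP(R_i>x)=x^{-1/2}$ for $x\ge1$. The ESD of the
solution of \eqref{eq:tyler} with $\tr V=p$ converges in probability to the
point mass at zero. The same is true with radii $\min(R_i,n^3)$.
\item[(ii)] Fix an integer $k\ge3$ and let $\ty<1/(k-1)$. Let $\mathcal M$ be
the mean space of a one-way layout with groups of size $k$, so that $d_0/n=1/k$.
There are i.i.d.\ radii, with values in an interval $[1,\Lambda_n]$, for which
the ESD of $\Vh_{\rm T}$ converges in probability to $F_{(k-1)\ty,H}$. This law
is not a dilation of $F_{\ty,H}$.
\end{enumerate}
\end{proposition}

In (ii), \eqref{eq:trim} is used with $j_n=\lceil\sqrt{n\log n}\rceil$, so that
the trimmed fraction still vanishes. The choice affects only the scale.

\begin{remark}
The truncated radii in (i) have finite moments of all orders for each $n$. With
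the ordinary trace, the moment conditions of Karamikabir and Arashi must
therefore be read as uniform in $n$. By Theorem~\ref{thm:tyler}, the damage done
by heavy tails is confined to $o(p)$ eigenvalues.
\end{remark}

\subsection{Arbitrary designs}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:regime}--\ref{c:spec} and $\log n=o(m)$. There is a
Gaussian benchmark such that the following statements hold w.h.p.
\begin{enumerate}
\item[(i)] The criterion $L$ attains its minimum on $\mathcal C$, and every
minimizer satisfies
\[
\frac1p\big\|\Vh(\widehat\Omega)-S_\star\big\|_*
\le C\Big\{\frac{\log(en/m)}m\Big\}^{1/6}.
\]
\item[(ii)] If $n/m$ is bounded, every stationary point satisfies
\[
\big\|\Vh(\widehat\Omega)-S_\star\big\|_F\le C\sqrt{\log n}.
\]
\end{enumerate}
In both cases $\tr\Vh(\widehat\Omega)=p$, and the ESD of $\Vh(\widehat\Omega)$
converges weakly to $F_{\ty,H}$ almost surely.
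\end{theorem}

Neither the constants nor the probability bounds depend on the design or on the
radii. Part~(ii) covers $d/n\to\gamma$ and $q/n\to\tau$ for all $\gamma-\tau<1$,
whereas vanishing leverage requires $\gamma=\tau$. For scale, note that
$\|S_\star-\Sigma\|_F$ is of order $\sqrt p$. Part~(i) allows almost all degrees
of freedom to be spent on the mean. It applies even when $n\gg m^2$, so that
there are many more weights than entries in the data matrix $K^\top Y$.

The reason is that, for every $w$, the normalized resolvent of $\Omega$ is a
convex combination of a fixed family of at most $(en/m)^m$ projections. The data
concentrate at speed $mp$, which is enough to control all these projections at
once when $\log n=o(m)$.

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{c:regime} and $\liminf m^{-1}\log n>0$. There is a
sequence of designs and restrictions with the following property. For every
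sequence of symmetric $p\times p$ estimators $T_n(Y)$, there are nonrandom $B$,
$\Sigma$ and $w_i>0$, satisfying Conditions~\ref{c:design} and~\ref{c:spec},
such that under independent errors $e_i\sim\mathcal N(0,w_i\Sigma)$ the ESD of
$T_n(Y)$ does not converge in probability to $F_{\ty,H}$.
\end{theorem}

These errors satisfy Condition~\ref{c:err}. Passing to a subsequence if needed,
we conclude from Theorems~\ref{thm:main} and~\ref{thm:lower} that an estimator
with the limit $F_{\ty,H}$ for all designs and all radii exists \emph{if and
only if} $\log n=o(m)$.

\subsection{Consequences for shrinkage}

\begin{theorem}\label{thm:shrink}
Let $\Vh$ be an estimator covered by Theorem~\ref{thm:tyler} or
Theorem~\ref{thm:main}, or a Gaussian benchmark. There is a bounded function
$\delta$, depending only on $(\ty,H)$, such that almost surely, for every
bounded continuous $\varphi$,
\[
\frac1p\|\varphi(\Vh)-\Sigma\|_F^2\to
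\mathcal L^\star+\int(\varphi-\delta)^2\,dF_{\ty,H},\qquad
\mathcal L^\star=\int x^2\,dH-\int\delta^2\,dF_{\ty,H}.
\]
Moreover, almost surely,
$\lim_{\eta\downarrow0}\lim_{n\to\infty}
p^{-1}\|\widehat\varphi_\eta(\Vh)-\Sigma\|_F^2=\mathcal L^\star$.
\end{theorem}

The function $\delta$ is the oracle of Ledoit and P\'ech\'e (2011), and
$\mathcal L^\star$ is its limiting loss for $m$ Gaussian observations.

\section{Discussion}\label{sec:disc}

A restriction changes the limiting aspect ratio only if $q$ is comparable to
$n-d$, in which case the unrestricted fit has nonvanishing leverages.
Theorem~\ref{thm:main} applies to both fits, the unrestricted one being the case
$q=0$. It thus justifies comparing them at the ratios $p/(n-d+q)$ and $p/(n-d)$.
Proposition~\ref{prop:fail}(ii) shows that Tyler's estimator of the
least-squares residuals cannot support that comparison in general.

Some questions remain open. When $n/m\to\infty$ our guarantee is for global
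minimizers, and we have no efficient algorithm for finding one. We do not claim
that the exponent $1/6$ is optimal. Theorem~\ref{thm:shrink} concerns the
unweighted Frobenius loss and lets the bandwidth vanish after $n\to\infty$; it
does not address the bandwidth $n^{-1/3}$ of Ledoit and Wolf (2020). We have
also not studied misspecified restrictions or Stein-type combinations.

\section*{Appendix}
\section*{Preliminaries}

In the proofs of Theorems~\ref{thm:tyler} and~\ref{thm:main} we condition on the
radii. Let $\rho_i\sim\chi_p$ be independent of each other and of the data, so
that the $z_i=\rho_iu_i$ are i.i.d.\ standard Gaussian vectors. Let $U$ and $Z$
have rows $u_i^\top$ and $z_i^\top$. We use the following known facts.

\begin{enumerate}
\item[(F1)] Let $g$ be the Stieltjes transform of $F_{\ty,H}$ and
$\Theta(z)=\{1+zg(z)\}/\{1-\ty-\ty zg(z)\}$. Almost surely, for
$\operatorname{Im}z>0$,
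\[
p^{-1}\tr(S_\star-zI)^{-1}\to g(z),\qquad
p^{-1}\tr\{\Sigma(S_\star-zI)^{-1}\}\to\Theta(z)
\]
(Silverstein, 1995; Ledoit and P\'ech\'e, 2011). The law $F_{\ty,H}$ has compact
support, mean $1$ and second moment $\ty+\int x^2dH$. It has a continuous
density on $(0,\infty)$ (Silverstein and Choi, 1995).

\item[(F2)] Both limits in (F1) persist if one adds to $S_\star$ a symmetric
matrix of rank $o(p)$ and a symmetric matrix of nuclear norm $o(p)$. This
follows from the resolvent identity.

\item[(F3)] If $f$ is $1$-Lipschitz in the Frobenius norm, then
$\PP(|f(\xi)-\E f(\xi)|>x)\le2e^{-cx^2}$ for $\xi=\sqrt p\,U$, and also for
$\xi=\sqrt n\,Q$ with $Q$ Haar distributed on $SO(n)$ (Ledoux, 2001; Meckes,
2019).

\item[(F4)] If a centred vector $\xi$ has the concentration property in (F3),
then for every matrix $M$ and $x>0$,
$|\xi^\top M\xi-\E\xi^\top M\xi|\le C(\sqrt x\|M\|_F+x\|M\|_\op)$ with
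probability at least $1-2e^{-x}$ (Adamczak, 2015, Theorem~2.3).

\item[(F5)] A family of $N\ge n$ real polynomials of degree at most $a$ in $n$
variables realizes at most $(CaN/n)^n$ sign patterns in $\{-,0,+\}^N$ (Warren,
1968; Pollack and Roy, 1993).

\item[(F6)] If every proper nonzero subspace $\mathcal V$ contains a fraction
less than $\dim\mathcal V/p$ of the points, Tyler's equation has a solution that
is unique up to scale. The normalized solution is continuous in the directions
at every such configuration (D\"umbgen and Tyler, 2005; D\"umbgen, Pauly and
Schweizer, 2015).
\end{enumerate}

\section*{Proof of Theorem~\ref{thm:tyler}}

Keep only the $n'$ retained rows, in $Z$ as well. Let $\widetilde Z$ have rows
$\tilde z_i=(\rho_i/R_i)\Sigma^{-1/2}r_i$. Since $r_i=e_i-(P_{\rm r}E)_i$,
\begin{equation}\label{eq:lowrank}
\rank(\widetilde Z-Z)\le d_0 .
\end{equation}
For $t\in\R^{n'}$ write $D_t=\diag(t)$, and let $P(t)$ be the projection onto
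the column space of $e^{D_t/2}\widetilde Z$. Given a solution $V$, put
$V_0=\Sigma^{-1/2}V\Sigma^{-1/2}$ and
$e^{t_i}=p/(\tilde z_i^\top V_0^{-1}\tilde z_i)$. Then \eqref{eq:tyler} gives
\[
V_0=\widetilde Z^\top e^{D_t}\widetilde Z/n',\qquad P_{ii}(t)=p/n'
\quad\text{for all }i .
\]
Rescale $V$ so that $0$ is a median of the $t_i$. Let $h_i$ be $t_i$ clipped to
$[-1,1]$.

\emph{Step 1 (monotonicity).} Differentiation gives
$\partial P_{ii}/\partial t_j=\delta_{ij}P_{ii}-P_{ij}^2$. Also
$\sum_jP_{ij}^2=P_{ii}$. Hence the derivative of $\sum_ih_iP_{ii}(\cdot)$ in a
direction $b$ is
\[
\tfrac12\sum_{i,j}P_{ij}^2(h_i-h_j)(b_i-b_j).
\]
For $b=t-h$ this is nonnegative, because $h_i$ and $b_i$ are both nondecreasing
functions of $t_i$. For $b=h$ it equals $\frac12\|[D_h,P]\|_F^2$, where
$[\cdot,\cdot]$ is the commutator. Moving from $0$ to $h$ and then to $t$,
\[
\sum_ih_i\{p/n'-P_{ii}(0)\}\ge\tfrac12\int_0^1\|[D_h,P(xh)]\|_F^2\,dx .
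\]
If $P=QQ^\top$ with $Q^\top Q=I$, then
$\|[D_h,P]\|_F^2=2\min_\Gamma\|D_hQ-Q\Gamma\|_F^2$. If $Q_0$ is such a basis for
$P(0)$, one for $P(xh)$ is $Q_x=e^{xD_h/2}Q_0G$, with
$G=(Q_0^\top e^{xD_h}Q_0)^{-1/2}$. We have
\[
D_hQ_x-Q_x\Gamma=e^{xD_h/2}(D_hQ_0-Q_0G\Gamma G^{-1})G,
\]
and the two outer factors have singular values at least $e^{-1/2}$. Therefore
\begin{equation}\label{eq:mono}
\|[D_h,P(0)]\|_F^2\le2e^2\sum_ih_i\{p/n'-P_{ii}(0)\}.
\end{equation}

\emph{Step 2 (the Gaussian projection).} Let $P^Z$ be the projection onto the
column space of $Z$. It is uniformly distributed, so
\[
\E P^Z_{11}=\frac p{n'},\qquad
\E(P^Z_{12})^2=\frac{p(n'-p)}{n'(n'-1)(n'+2)}\ge\frac cn .
\]
For fixed $a\in[-1,1]^{n'}$ with mean $\bar a$, this gives
$\E\|[D_a,P^Z]\|_F^2\ge c\|a-\bar a\mathbf 1\|^2$. The quantities
$\|[D_a,P^Z]\|_F$ and $P^Z_{ii}$ are $4$-Lipschitz functions of a Haar matrix.
Apply (F3) to the diagonal entries, and to the at most $(2n+1)^n$ vectors $a$ of
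a grid of mesh $1/n$. The commutator is $2$-Lipschitz in $a$. So, w.h.p.\ and
for all $a\in[-1,1]^{n'}$,
\begin{equation}\label{eq:haar}
\|[D_a,P^Z]\|_F\ge c\|a-\bar a\mathbf 1\|-C\sqrt{\log n},\qquad
\sum_i(P^Z_{ii}-p/n')^2\le C\log n .
\end{equation}

\emph{Step 3 (the weights).} By \eqref{eq:lowrank}, the ranges of $P(0)$ and
$P^Z$ share a subspace of dimension at least $p-d_0$. Thus $P(0)-P^Z$ is a
difference of two projections of rank at most $d_0$, and both its nuclear norm
and its squared Frobenius norm are at most $2d_0$. A mean is within one standard
deviation of a median, so $\|h\|^2\le2\|h-\bar h\mathbf 1\|^2$. Combining
\eqref{eq:mono} and \eqref{eq:haar},
\[
c\|h\|-C\sqrt{d_0+\log n}\le\|[D_h,P(0)]\|_F
\le C\big(d_0+\sqrt{\log n}\,\|h\|\big)^{1/2}.
\]
Hence $\|h\|^2\le C(d_0+\log n)$.

\emph{Step 4 (conclusion).} Let
$V_1=(n'/m)V=\Sigma^{1/2}\widetilde Z^\top e^{D_t}\widetilde Z\Sigma^{1/2}/m$.
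Replace $\widetilde Z$ by $Z$, replace $t$ by $h$, and delete the last $n'-m$
rows. Together these operations subtract a matrix $\Delta_1$ of rank at most
$3d_0+\|h\|^2$, and they leave
\[
V_2=\frac1m\sum_{i\le m}e^{h_i}\Sigma^{1/2}z_iz_i^\top\Sigma^{1/2}.
\]
Let $S_\star$ be the same sum with $h=0$. Since $\|Z\|_\op\le C\sqrt n$ w.h.p.,
we have $\|V_2\|_\op\le C$ and $\|V_2-S_\star\|_F\le C\|h\|$. This is the stated
decomposition.

By (F2), the ESD of $V_1$ tends to $F_{\ty,H}$. Moreover $j_n=o(p)$, and
eventually $j_n\ge\rank\Delta_1$, so $\lambda_j(V_1)\le C$ for $j>j_n$. Taking
$C$ beyond the support of $F_{\ty,H}$,
\[
\frac1p\sum_{j>j_n}\lambda_j(V_1)
=\frac1p\sum_j\min\{\lambda_j(V_1),C\}+O(j_n/p)\to1 .
\]
Thus $\Vh_{\rm T}=\{1+o(1)\}V_1$, which proves the convergence.

For existence, put $M=I-P_{\rm r}$ and fix a nonempty set $J$ of rows. The
residuals indexed by $J$ almost surely span a space of dimension
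$\min(p,\rank M_{J\cdot})$. Indeed, after row reduction each nonzero row is a
distinct pivot error plus a combination of nonpivot errors, and each error gives
mass zero to every proper affine subspace. If these residuals lie in a proper
subspace $\mathcal V$, then
$\dim\mathcal V\ge\rank M_{J\cdot}\ge\tr M_{JJ}>|J|p/n$. Now apply (F6).
\hfill$\square$

\section*{Proof of Proposition~\ref{prop:fail}}

In both parts a solution exists by the last argument above.

(i) Here $r_i=e_i-\bar e$. With probability tending to one,
$\max_iR_i\ge n^{7/4}$. Also, for any fixed $v\ne0$,
$\|Ru+v\|^2\ge R^2(1-\langle u,v/\|v\|\rangle^2)$. Applying this to the largest
term of $\sum_iR_iu_i$, conditionally on the others, gives
$\|\bar e\|\ge cn^{3/4}$ with probability tending to one.

Let $\mathcal V$ be spanned by $\bar e$ and by the $e_i$ with $R_i>n^{1/2}$. Its
dimension is $O_p(n^{3/4})$, and every $r_i$ is within $Cn^{-1/4}\|r_i\|$ of it.
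As $V$ is a positive combination of the $r_ir_i^\top$, its compression to
$\mathcal V^\perp$ has trace at most $Cn^{-1/2}\tr V=o(p)$. Interlacing gives
the claim. Truncation at $n^3$ changes the sample with probability at most
$n^{-1/2}$.

(ii) Take $R_i=\Lambda^{\zeta_i}$ with $\zeta_i$ i.i.d.\ uniform on $[0,1]$. Fix
$n$ and let $\Lambda\to\infty$. In each group, all $k$ residual directions
converge up to sign to the direction of the error with the largest $\zeta_i$.
The limiting configuration consists of $k$ copies of $n/k>p$ independent
elliptical directions, and it satisfies (F6) almost surely.

Choose $\Lambda_n$ so large that, with probability at least $1-1/n$,
$\Vh_{\rm T}$ is within $1/n$ in operator norm of the identically normalized
estimator for these $n/k$ directions. Step~4 above, applied to them with no
covariates, gives the limit $F_{(k-1)\ty,H}$. By (F1), this law has the same
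mean as $F_{\ty,H}$ and a different second moment. \hfill$\square$

\section*{Proof of Theorem~\ref{thm:main}}

Put $D=\diag(R_i/\sqrt p)$, $\Omega_0=K^\top D^2K$ and $O=DK\Omega_0^{-1/2}$.
The rows $o_i^\top$ of $O$ satisfy $\sum_io_io_i^\top=I_m$. Define
\[
T=\sqrt p\,O^\top U,\qquad
\Phi=\Omega_0^{-1/2}K^\top Y=T\Sigma^{1/2},\qquad S=\Phi\Phi^\top/p .
\]
Then $\E S=I_m$, because $\tr\Sigma=p$. Replace $\Omega$ by
$\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$, which shifts $L$ by a constant, and
rescale the weights. From now on,
\[
\Omega=\sum_iw_io_io_i^\top\succ0,\quad A=\Omega^{-1},\quad
L(\Omega)=\log\det\Omega+\tr(AS),\quad \Vh(\Omega)=\Phi^\top A\Phi/m .
\]
In these coordinates $I\in\mathcal C$. Let $\ell=\log(en/m)$ and
$s=\lfloor p/16\rfloor$. Since $\log n=o(m)$, any failure probability
$O(ne^{-cm})$ is $O(n^{-2})$.

Let $\mathcal J$ be the family of sets $J$, including the empty set, for which
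$(o_i)_{i\in J}$ is linearly independent. Then
$|\mathcal J|\le\sum_{j\le m}\binom nj\le e^{m\ell}$. For $J\in\mathcal J$, let
the $r_J=m-|J|$ columns of $N_J$ be an orthonormal basis of
$\{o_i:i\in J\}^\perp$, and let $\Pi_J=N_JN_J^\top$. Write $\mathsf e_r(\cdot)$
for the $r$th elementary symmetric function of the eigenvalues.

Part (a) of the first lemma is the expected-projection formula of Derezi\'nski,
Khanna and Mahoney (2020).

\begin{lemma}\label{l:dpp}
Let $\Omega\in\mathcal C$ and $t>0$.
\begin{enumerate}
\item[(a)] The matrix $M_t=t(\Omega+tI)^{-1}=tA(I+tA)^{-1}$ equals
$\sum_J\pi_J\Pi_J$ for a probability vector $(\pi_J)_{J\in\mathcal J}$.
\item[(b)] For $1\le r\le m$,
$\mathsf e_r(AS)\ge\mathsf e_r(A)\min_{J:\,r_J=r}\det(N_J^\top SN_J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi_J$ have columns $\sqrt{w_i}\,o_i$, $i\in J$, and put
$\omega_J=\det(\Xi_J^\top\Xi_J)\ge0$. For $M\succ0$, the principal-minor
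expansion and Jacobi's complementary-minor identity give
\[
\det(\Omega+M)=\det M\sum_{J\in\mathcal J}\det(\Xi_J^\top M^{-1}\Xi_J)
=\sum_{J\in\mathcal J}\omega_J\det(N_J^\top MN_J).
\]
The outer identity extends to $M\succeq0$ by continuity. Differentiating it at
$M=tI$ proves (a), with $\pi_J=\omega_Jt^{r_J}/\det(\Omega+tI)$. Comparing the
coefficients of $t^r$ for $M=tS$ and for $M=tI$ proves (b).
\end{proof}

\begin{lemma}\label{l:conc}
For a suitable constant $C_0$, the event $\mathcal E=\{\|S\|_\op\le C_0\}$ holds
w.h.p. For every fixed symmetric $M$ and $x\ge1$,
\[
\PP\big(\mathcal E,\ |\tr M(S-I)|>C\sqrt x\,\|M\|_F\big)\le2e^{-xp}.
\]
\end{lemma}

\begin{proof}
The matrix $\Phi$ is a $\sqrt{\overline\sigma}$-Lipschitz linear image of
$\sqrt p\,U$. So (F4), applied to $I_p\otimes M$, gives
$|\tr M(S-I)|\le C(\sqrt x\|M\|_F+x\|M\|_\op)$ with probability at least
$1-2e^{-xp}$. Taking $M=vv^\top$ over a $1/4$-net of the sphere, with $x$ a
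large constant, proves the first claim.

For the second, let $M'$ be the spectral part of $M$ belonging to its
$\lceil x\rceil$ eigenvalues of largest modulus. Then
$\|M'\|_*\le\sqrt{2x}\|M\|_F$, which bounds $|\tr M'(S-I)|$ on $\mathcal E$.
Also $\|M-M'\|_\op\le\|M\|_F/\sqrt x$, and we apply the preceding inequality to
$M-M'$.
\end{proof}

\begin{lemma}\label{l:small}
If $1\le r\le s$ and $N$ is a fixed $m\times r$ matrix with orthonormal columns,
then $\E\det(N^\top SN)^{-s}\le(16/\underline\sigma)^{rs}$.
\end{lemma}

\begin{proof}
We first show that the characteristic function $\phi$ of $\sqrt p\,u_1$
satisfies, for large $p$,
\begin{equation}\label{eq:bessel}
|\phi(v)|\le\psi(v):=(1+\|v\|^2/p)^{-p/8}.
\end{equation}
With $x=\sqrt p\|v\|$ and $\nu=p/2-1$,
\[
\phi(v)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)=\prod_j(1-x^2/x_j^2).
\]
The positive zeros $x_j$ of the Bessel function $J_\nu$ exceed $\nu$ and satisfy
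$\sum_jx_j^{-2}=1/(2p)$, and $|J_\nu|\le1$ (Watson, 1944). For $x\le\nu$, the
product formula gives $0\le\phi(v)\le e^{-\|v\|^2/2}\le\psi(v)$. For $x\ge\nu$,
Stirling's formula gives $\Gamma(\nu+1)\le(0.4\nu)^\nu$, and so
\[
|\phi(v)|\le(0.8\nu/x)^\nu\le(0.8\nu/x)^{p/4}\le(1+x^2/p^2)^{-p/8}.
\]
This proves \eqref{eq:bessel}.

The function $\psi$ is the characteristic function of $\sqrt{\gamma_i}\,g_i$,
where $p\gamma_i\sim\chi^2_{p/4}$ and $g_i\sim\mathcal N(0,I_p)$ are all
independent. Put $b_i=N^\top o_i$, so that $\sum_ib_ib_i^\top=I_r$, and let
\[
T_1=\sqrt p\sum_ib_iu_i^\top,\qquad T_2=\sum_i\sqrt{\gamma_i}\,b_ig_i^\top .
\]
With $G$ a standard Gaussian $2s\times p$ matrix, for $j=1,2$,
\[
\det(T_jT_j^\top)^{-s}=(2\pi)^{-rs}\int_{\R^{r\times2s}}
e^{-\|W^\top T_j\|_F^2/2}\,dW,\qquad
e^{-\|W^\top T_j\|_F^2/2}=\E_G\,e^{\mathrm i\tr(G^\top W^\top T_j)}.
\]
The expectation of the integrand is $\E_G\prod_i\phi(G^\top W^\top b_i)$ for
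$j=1$, and the same expression with $\psi$ for $j=2$. By \eqref{eq:bessel} and
Tonelli's theorem, $\E\det(T_1T_1^\top)^{-s}\le\E\det(T_2T_2^\top)^{-s}$.

Given the $\gamma_i$, the matrix $T_2T_2^\top$ is Wishart. Its determinant is
distributed as $\det(\sum_i\gamma_ib_ib_i^\top)\prod_{j=0}^{r-1}\chi^2_{p-j}$,
with independent factors. The Cauchy--Binet formula and the weighted
arithmetic--geometric mean inequality give, as in Ball (1989),
\[
\det\Big(\sum_i\gamma_ib_ib_i^\top\Big)\ge\prod_i\gamma_i^{\|b_i\|^2}.
\]
For $a>2s$ we have $\E(\chi^2_a)^{-s}\le(a-2s)^{-s}$. Hence
$\E\gamma_i^{-s}\le8^s$ and $\E(\chi^2_{p-j}/p)^{-s}\le2^s$. Since
$\|b_i\|\le1$ and $\sum_i\|b_i\|^2=r$, Jensen's inequality yields
$\E\det(T_2T_2^\top/p)^{-s}\le16^{rs}$. Finally,
$N^\top SN\succeq\underline\sigma\,T_1T_1^\top/p$.
\end{proof}

\begin{lemma}\label{l:couple}
There is a Gaussian benchmark with $\|\Vh(I)-S_\star\|_F\le C$ w.h.p.
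\end{lemma}

\begin{proof}
The matrix $G=O^\top Z$ is standard Gaussian, so
$S_\star=\Sigma^{1/2}G^\top G\Sigma^{1/2}/m$ is a benchmark. We have
$T-G=\sum_i\epsilon_io_iu_i^\top$ with $\epsilon_i=\sqrt p-\rho_i$, and
$\E\exp(\epsilon_i^2/C_1)\le2$ for an absolute constant $C_1$. By Jensen's
inequality, $\E\exp(\sum_i\|o_i\|^2\epsilon_i^2/C_1)\le2^m$. Hence, w.h.p.,
\[
\sum_i\|o_i\|^2\epsilon_i^2\le2C_1m,\qquad \max_i\epsilon_i^2\le C_1m .
\]
Given such $\epsilon_i$, the variable $\|T-G\|_F$ has second moment at most
$2C_1m$ and is a $C$-Lipschitz function of $\sqrt p\,U$. By (F3), it is at most
$C\sqrt m$ w.h.p. On $\mathcal E$, both $\|T\|_\op$ and $\|G\|_\op$ are then at
most $C\sqrt m$. Thus $\|T^\top T-G^\top G\|_F\le Cm$.
\end{proof}

\subsection*{Part (i)}

Apply Lemma~\ref{l:conc} with $x$ a large multiple of $\ell$, apply Markov's
inequality to Lemma~\ref{l:small}, and take union bounds over $\mathcal J$.
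With high probability,
\[
|\tr\Pi_J(S-I)|\le C\sqrt{\ell r_J}\quad(J\in\mathcal J),\qquad
\det(N_J^\top SN_J)\ge C^{-(r_J+\ell)}\quad(1\le r_J\le s).
\]
We work on this event and on $\mathcal E$. By Lemma~\ref{l:dpp} and the
concavity of the square root, for all $\Omega\in\mathcal C$, $t>0$ and
$1\le r\le s$,
\begin{align}
|\tr M_t(S-I)|&\le C\sqrt{\ell\tr M_t},\label{eq:unif}\\
\mathsf e_r(A)&\le C^{r+\ell}\,\mathsf e_r(AS)
\le C^{r+\ell}\{\tr(AS)\}^r/r!\,.\label{eq:sym}
\end{align}
The case $r=1$ of \eqref{eq:sym} shows that $L\to\infty$ whenever an eigenvalue
of $\Omega$ tends to $0$ or $\infty$. A finitely generated cone is closed, so
the minimum is attained.

Let $\Omega$ be a minimizer. Optimality under scalar multiplication gives
$\tr(AS)=m$, which is the identity $\tr\Vh(\Omega)=p$. The inequality
$L(\Omega)\le L(I)$ and the bound for $J=\emptyset$ then give
\begin{equation}\label{eq:logdet}
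\log\det A\ge m-\tr S\ge-C\sqrt{m\ell}.
\end{equation}

Take $t=(\ell/m)^{1/3}\to0$ and put $A_t=M_t/t\preceq A$. Since
$\tr(M_tS)\le tm$ and $\ell=t^3m$, inequality \eqref{eq:unif} implies
$\tr M_t\le Ctm$. Using \eqref{eq:unif} once more,
\begin{equation}\label{eq:At}
|\tr A_t(S-I)|\le Ctm,\qquad \tr A_t\le m+Ctm .
\end{equation}

Let $a_j$ be the eigenvalues of $A$, and let $r$ of them exceed $1/t$. Then
$r\le2\tr M_t\le Ctm\le s$. By \eqref{eq:sym},
\[
\prod_{ta_j>1}(1+ta_j)\le(2t)^r\mathsf e_r(A)\le C^{r+\ell}e^{tm},
\qquad
\sum_{ta_j\le1}\log(1+ta_j)\le2\tr M_t .
\]
Thus $\log\det(I+tA)\le Ctm$. With \eqref{eq:logdet}, this gives
$\log\det A_t\ge-Ctm$.

By \eqref{eq:At}, the eigenvalues $b_j$ of $A_t$ therefore satisfy
\[
\sum_j(\sqrt{b_j}-1)^2\le\sum_j(b_j-1-\log b_j)\le Ctm .
\]
The Cauchy--Schwarz inequality gives $\|A_t-I\|_*\le C\sqrt t\,m$. Now write
\[
\Vh(\Omega)-\Vh(I)=\Phi^\top(A_t-I)\Phi/m+\Phi^\top(A-A_t)\Phi/m .
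\]
The first term has nuclear norm at most $C\sqrt t\,m$ on $\mathcal E$. The
second is positive semidefinite with trace $(p/m)\{m-\tr(A_tS)\}$. By
\eqref{eq:At} and the bound on $\|A_t-I\|_*$, this trace is at most
$C\sqrt t\,m$. Lemma~\ref{l:couple} adds at most $C\sqrt p\le C\sqrt t\,m$,
which proves (i).

\subsection*{Part (ii)}

Here $\ell$ is bounded and $n\le Cp$. Put $\Delta=A-I$ and
$\Gamma=\Delta(I+A)^{-1}=2(I+\Omega)^{-1}-I$. Stationarity says that
$o_i^\top(A-ASA)o_i\ge0$, with equality when $w_i>0$. Summing with weights $w_i$
gives $\tr(AS)=m$, so again $\tr\Vh(\Omega)=p$. Summing with unit weights gives
$\tr(A^2S)\le\tr A$. Consequently
\begin{equation}\label{eq:basic}
\mathcal Q:=\tr(\Delta^2S)\le\tr A-2m+\tr S=\tr\Delta(I-S).
\end{equation}

\emph{Step 1 (a uniform deviation bound).} We claim that, w.h.p.\ and for all
$\Omega\in\mathcal C$,
\begin{equation}\label{eq:warren}
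|\tr M(S-I)|\le C\sqrt{\log n}\,\|M\|_F,\qquad M\in\{\Delta,\Gamma^2\}.
\end{equation}
Each choice of $M$ is a positive multiple of a matrix $Q(w)$ whose entries are
polynomials in $w$ of degree at most $2m$. These matrices are
\[
\adj\Omega-(\det\Omega)I,\qquad \{2\adj(I+\Omega)-\det(I+\Omega)I\}^2 .
\]
Classify the admissible $w$ by the signs of the at most $3n^6$ polynomials
$Q_{ab}-jn^{-2}Q_{a'b'}$, where $j$ is an integer with $|j|\le n^2$. By (F5),
there are at most $e^{Cn\log n}$ classes.

Two nonzero matrices in one class have an entry of largest modulus in the same
position and with the same sign. After each is divided by that modulus, their
entries differ by at most $n^{-2}$. So they differ by at most $1$ in nuclear
norm, while each has Frobenius norm at least $1$. Apply Lemma~\ref{l:conc}, with
$x$ a large multiple of $\log n$, to one fixed representative of each class. On
$\mathcal E$ the bound passes to the whole class, which proves
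\eqref{eq:warren}.

\emph{Step 2 (large eigenvalues).} There is a constant $\mu>0$ such that,
w.h.p.,
\begin{equation}\label{eq:re}
N_J^\top SN_J\succeq\mu I\qquad\text{whenever }1\le r_J\le s .
\end{equation}
To see this, cover the unit sphere in the range of $N_J$ by a net of mesh
$\sqrt{\mu/C_0}$, with at most $(3\sqrt{C_0/\mu})^s$ points. If \eqref{eq:re}
fails on $\mathcal E$, some net point has $v^\top Sv\le4\mu$. By
Lemma~\ref{l:small}, this has probability at most $(64\mu/\underline\sigma)^s$
for each point. The union bound is $e^{m\ell}(C\sqrt\mu)^s$, which is at most
$e^{-m}$ for small $\mu$.

For stationary $\Omega$, Lemma~\ref{l:dpp}(b) with $r=1$ now gives
$\tr A\le m/\mu$. Take $t=\mu s/(4m)\ge c$, and let $v$ be a unit eigenvector of
$A$ with eigenvalue $a$. By Lemma~\ref{l:dpp}(a),
\[
\sum_J\pi_Jr_J=\tr M_t\le s/4,\qquad
\sum_J\pi_J\|v-\Pi_Jv\|^2=(1+ta)^{-1}.
\]
By Markov's inequality, some $J$ has $r_J\le s$ and
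$\|v-\Pi_Jv\|\le\epsilon:=\{2/(1+ta)\}^{1/2}$. Then \eqref{eq:re} gives
$\|S^{1/2}v\|\ge\sqrt\mu(1-\epsilon)-\sqrt{C_0}\,\epsilon$. Hence there is a
constant $a_0$ such that
\begin{equation}\label{eq:large}
v^\top Sv\ge\mu/4\qquad\text{whenever }a>a_0 .
\end{equation}

\emph{Step 3 (conclusion).} We have $\Gamma^2\preceq\Delta^2$ and
$\|\Gamma^2\|_F\le\|\Gamma\|_F$. So \eqref{eq:warren} gives
$\|\Gamma\|_F^2\le\mathcal Q+C\sqrt{\log n}\,\|\Gamma\|_F$, and therefore
$\|\Gamma\|_F^2\le2\mathcal Q+C\log n$. Split the eigenvalues of $A$ at $a_0$
and use \eqref{eq:large} for the large ones:
\[
\|\Delta\|_F^2\le(1+a_0)^2\|\Gamma\|_F^2+(4/\mu)\mathcal Q
\le C(\mathcal Q+\log n).
\]
By \eqref{eq:basic} and \eqref{eq:warren},
$\mathcal Q\le C\sqrt{\log n}\,\|\Delta\|_F$. It follows that
$\|\Delta\|_F\le C\sqrt{\log n}$. On $\mathcal E$ we have
$\|\Vh(\Omega)-\Vh(I)\|_F\le C\|\Delta\|_F$, and Lemma~\ref{l:couple} completes
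the proof of (ii).

In both parts $\|\Vh(\widehat\Omega)-S_\star\|_*=o(p)$ almost surely. The
convergence of the ESD follows from (F1) and (F2). \hfill$\square$

\section*{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1 (the design).} Fix an integer $b\ge2$ with
$2b^{-1}\log32<\liminf m^{-1}\log n$. Split $\{1,\dots,m\}$ into $b$ blocks of
size at most $\lceil m/b\rceil$. For each pair of blocks, of total size $j$,
list the nonzero integer vectors supported on the pair that have $\ell_1$ norm
at most $3j$. There are at most $2^j\binom{4j}j\le32^j$ of them, so the whole
list has at most $n$ members for large $n$.

Let $\Xi\in\Bbb Z^{n\times m}$ have these vectors as its rows, repeated as
needed. It has rank $m$. Choose $X$ and $\mathbf R$ so that $\mathcal M$ is the
orthogonal complement of the column space of $\Xi$.

We claim that every symmetric $\Omega$ with $\|\Omega-I\|_\op\le1/(2b)$ equals
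$\Xi^\top\diag(w)\Xi$ for some $w\ge0$. We use a block form of the
factor-width-two decomposition (Boman et al., 2005). For each pair of blocks,
keep the two diagonal blocks of $\Omega$ and multiply the corresponding
off-diagonal blocks by $b-1$. The resulting $j\times j$ matrices $M$, padded
with zeros, sum to $(b-1)\Omega$. Each satisfies
$\|M-I\|_\op\le b\|\Omega-I\|_\op\le1/2$.

Let $x$ be a uniformly chosen column of $\sqrt j\,(M-I/4)^{1/2}$. Then
$\E xx^\top=M-I/4$ and $\|x\|_1\le2j$. Round the coordinates of $x$ to adjacent
integers, independently and without bias, to obtain $\xi$. Then
$\|\xi\|_1\le3j$, and $\E\xi\xi^\top-\E xx^\top$ is diagonal with entries in
$[0,1/4]$. So $M-\E\xi\xi^\top$ is diagonal and nonnegative. The coordinate
vectors are on the list, and the claim follows.

If $\|\Omega-I\|_\op\le1/(4b)$, we may first subtract a small multiple of
$\Xi^\top\Xi$. This gives a representation with strictly positive weights
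$w(\Omega)$. Taking the nonnegative solution of least norm makes the choice
measurable.

\emph{Step 2 (two priors).} Let $G_1$ and $G_2$ be independent standard Gaussian
matrices of sizes $m\times N$ and $N\times p$, where $N=\kappa m$. Fix the
integer $\kappa$ so large that $\Omega_1=G_1G_1^\top/N$ and
$\Sigma'=G_2^\top G_2/N$ are within $1/(4b)$ of the identity in operator norm,
with probability tending to one. Put $\Psi=G_1G_2/\sqrt N$ and
$\alpha=\tr\Sigma'/p$.

Given $G_1$, the matrix $\Psi$ has the law of $\Xi^\top Y$ with $w=w(\Omega_1)$
and $\Sigma=I$. Given $G_2$, it has the law of $\Xi^\top Y$ with $w=\alpha w(I)$
and $\Sigma=\Sigma'/\alpha$. The ESD of $\Sigma'/\alpha$ converges in
probability to the Marchenko--Pastur law $H_2$ of ratio $\ty/\kappa$.

Condition $G_1$ on the norm bound. Condition $G_2$ on the norm bound and on this
ESD being within $\epsilon_n$ of $H_2$, where $\epsilon_n\to0$ slowly enough
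that the event has probability tending to one. We obtain two priors on
$(w,\Sigma)$. Every sequence of parameters allowed by the first satisfies
Condition~\ref{c:spec} with $H_1$ the point mass at $1$, and every sequence
allowed by the second satisfies it with $H_2$. The two marginal laws of
$\Xi^\top Y$ are at total variation distance $o(1)$.

Let $X_0$ be an orthonormal basis of $\mathcal M$. Under both priors take
$XB=\Lambda X_0B_0$, with $B_0$ an independent standard Gaussian matrix. The
data are equivalent to the pair
\[
\big(\Xi^\top Y,\ B_0+\Lambda^{-1}X_0^\top E\big).
\]
For fixed $n$, as $\Lambda\to\infty$, its law converges in total variation to
that of $(\Xi^\top Y,B_0)$, whose components are independent. For $\Lambda_n$
large enough, the two marginal laws of $Y$ are therefore at distance $o(1)$.

\emph{Step 3 (testing).} By (F1), the laws $F_{\ty,H_1}$ and $F_{\ty,H_2}$ have
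different second moments. Test between the priors by choosing the law that is
nearer to the ESD of $T_n(Y)$ in the L\'evy metric. The two average error
probabilities sum to at least $1-o(1)$. Hence, for one of the priors and
infinitely many $n$, some parameter value that it allows has error probability
at least $1/3$. Choose these values, and any allowed values for the other $n$.
Along this sequence the ESD does not converge in probability to $F_{\ty,H}$.
\hfill$\square$

\section*{Proof of Theorem~\ref{thm:shrink}}

Write $F=F_{\ty,H}$. By Theorems~\ref{thm:tyler} and~\ref{thm:main} and by (F2),
both limits in (F1) hold for $\Vh$. Let $v_j$ be orthonormal eigenvectors of
$\Vh$, and let $\nu_n$ put mass $p^{-1}v_j^\top\Sigma v_j$ at $\lambda_j(\Vh)$.
These probability measures lie between $\underline\sigma$ and $\overline\sigma$
times the ESD. They therefore converge weakly to a measure $\nu=\delta\,dF$ with
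Stieltjes transform $\Theta$, where
$\underline\sigma\le\delta\le\overline\sigma$. Expanding the square,
\[
\frac1p\|\varphi(\Vh)-\Sigma\|_F^2\to
\int\varphi^2\,dF-2\int\varphi\,\delta\,dF+\int x^2\,dH,
\]
which is the first assertion.

Fix $\eta<1/\overline\sigma$. The functions $\widehat\varphi_\eta$ are uniformly
bounded and converge locally uniformly to
\[
\varphi_\eta(x)=\frac{\operatorname{Im}\Theta(x+\mathrm i\eta)}
{\operatorname{Im}g(x+\mathrm i\eta)}\in[\underline\sigma,\overline\sigma].
\]
The ESDs are tight, so the loss of $\widehat\varphi_\eta(\Vh)$ tends to
$\mathcal L^\star+\int(\varphi_\eta-\delta)^2dF$.

The function $\varphi_\eta$ is the ratio of the Poisson integrals of $\nu$ and
$F$. By Fatou's theorem it tends to $\delta$ as $\eta\downarrow0$, at almost
every point where $F$ has positive density. If $F$ has an atom at zero, the
ratio there tends to $\nu(\{0\})/F(\{0\})=\delta(0)$. Bounded convergence
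finishes the proof. \hfill$\square$

\end{document}
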